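# A Sharp Score-Growth Threshold for Almost Sure Convergence of Networked Policy Gradient in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the networked policy gradient play of Aydın and Eksin, an agent evaluates the scores of other agents' actions at its own belief about the joint parameter. Their guarantees require Lipschitz score functions. We determine how far this requirement can be relaxed, for bounded rewards, policies with bounded on-policy moments, and stepsizes $\alpha t^{-\beta}$ with $\beta\in(1/2,1)$. Let $\psi(r)$ be the worst-case root mean square score under a parameter mismatch of size $r$. The critical growth of $\psi$ is $r(\log r)^\beta/\alpha$. Below a small constant multiple of it, almost sure convergence and the known iteration complexity hold over uniformly connected time-varying networks. At a large constant multiple, convergence can fail with two agents and two actions each. Gaussian policies with a learned log standard deviation can fail with positive probability, even with exact initial beliefs and communication at every iteration. With exact initial beliefs and no condition on $\psi$, the worst-case failure probability is $\Theta(\alpha^2)$ as $\alpha\to0$. Skipping long steps restores both guarantees without any condition on $\psi$.

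## I. Introduction

A Markov potential game has a single function whose partial gradients are the policy gradients of the individual agents. Aydın and Eksin [1] study such games when each policy may depend on the parameters of all agents. The agents track each other's parameters by consensus and follow stochastic policy gradients. For stepsizes of order $t^{-\beta}$, they show that the gradient of the potential vanishes almost surely, with iteration complexity $O(\epsilon^{-1/(1-\beta)})$.

One advance of [1] is to replace bounded scores by scores with bounded moments. The scores must still be Lipschitz in the parameter, uniformly over actions. This excludes a standard policy for continuous control, the Gaussian with a learned log standard deviation. For a single agent, the Lipschitz condition can also be replaced by a moment bound [4], [5]. We ask whether the same holds for networked agents.

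It does not, because of the cross-agent scores. Agent $n$ draws its action under its own belief, and agent $i$ scores that action under a different belief. If the policy has light tails, the action can be extremely unlikely in the view of agent $i$. Agent $i$ then takes a long step, which increases the disagreement.

A heuristic locates the threshold. Consensus needs about $\log r$ iterations to remove a disagreement of size $r$. By then the stepsize is about $\alpha(\log r)^{-\beta}$. The disagreement can therefore sustain itself if it produces scores larger than $r(\log r)^\beta/\alpha$. We prove that this is correct up to a constant factor.

### A. Related Literature and Contributions

Networked policy gradient play was analyzed under bounded scores in [2] and under Lipschitz scores with bounded moments in [1]. The latter is the most general guarantee for this algorithm that we know of. The random-horizon estimator comes from [3]. The moment conditions of [4], [5] concern samples drawn from the policy being differentiated. The harm caused by surprising actions under actor–learner mismatch is studied in [6] for distributed policy gradient.

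It is classical that superlinear coefficients can make stochastic approximation [7] and Euler schemes [8] diverge, and that truncation is a remedy. We borrow the idea that a rare large step can start a runaway. Recent work gives sharp conditions in terms of noise moments [9] and exhibits multiplicative instability for constant stepsizes [10]. In our examples the objective is bounded with a Lipschitz gradient, the on-policy noise has bounded variance, and the algorithm converges under perfect information. The instability comes from the lag of the beliefs.

Our contributions, under the standing assumptions of Sections II and III, are as follows.

1) *Counterexamples:* On-policy moment bounds do not ensure convergence, for any of the three estimators of [1]. The iteration complexity can be infinite (Theorem 1).

2) *A Matching Guarantee:* Both guarantees of [1] hold up to a constant multiple of the growth at which the counterexamples appear (Theorem 2).

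3) *Failure Probability:* From exact initial beliefs, the worst-case failure probability has order exactly $\alpha^2$. Truncation reduces it to zero (Theorem 3).

## II. Markov Potential Games with Coupled Policies

### A. Notation

The history before iteration $t$ is $\mathcal F_t$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on it, and $\|X\|_t=(\mathbb E_t\|X\|^2)^{1/2}$. The norm of $L^2(P)$ is $\|\cdot\|_P$. The Hellinger distance is defined by $d_H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Constants $C$ do not depend on $t$ and may change between lines.

### B. Games and Policies

There are $N$ agents, standard Borel state and action spaces, an initial state $s_0$, a discount factor $\gamma\in(0,1)$, and rewards with $|r_i|\le R$. Agent $i$ owns one block of $\theta\in\mathbb R^M$, and $\nabla_i$ is the gradient in that block. Given the state, agents draw actions independently from densities $\pi_n(a|s;\theta)$. These are positive, jointly measurable, and continuously differentiable in $\theta$.

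The utility of agent $i$ is $u_i(\theta)=\mathbb E\sum_{k\ge0}\gamma^kr_i(s_k,a_k)$. Throughout, there is a potential $\Phi$ with $\nabla_i\Phi=\nabla_iu_i$ for every $i$.

**Assumption 1 (On-Policy Moments).** There are $V,H>0$ such that, for all $n,s,\theta,\theta'$,
$$\int\|\nabla\log\pi_n(a|s;\theta)\|^2\pi_n(a|s;\theta)\,da\le V^2,$$
$$\int\|\nabla\pi_n(a|s;\theta)-\nabla\pi_n(a|s;\theta')\|\,da\le H\|\theta-\theta'\|.$$

Note that $\nabla^2\pi=\pi(\nabla^2\log\pi+\nabla\log\pi\,\nabla\log\pi^\top)$. Integrating along a segment shows that the second bound follows from the first in two cases: when $\|\nabla^2\log\pi_n\|$ has bounded mean, as in [4], [5], and when the score is Lipschitz, as in [1].

**Definition 1 (Score Growth).** For $r\ge0$, let
$$\psi(r)=\sup_{n,\,s,\,\|\theta-\theta'\|\le r}\left(\int\|\nabla\log\pi_n(a|s;\theta')\|^2\,\pi_n(a|s;\theta)\,da\right)^{1/2}.$$

The function $\psi$ is nondecreasing and may be infinite. Assumption 1 gives $\psi(0)\le V$. The assumptions of [1] give $\psi(r)=O(1+r)$.

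## III. Policy Gradient Play under Local Beliefs

At iteration $t\ge1$, agent $i$ holds a view $\vartheta^i_t\in\mathbb R^M$. Block $i$ of this view is the true parameter $\theta_{i,t}$, and the other blocks are beliefs. An iteration of [1, Algorithm 2] has three steps.

*1) Play.* Each agent $n$ draws its actions from $\pi_n(\cdot|s;\vartheta^n_t)$. Independent horizons satisfy $\mathbb P(\mathcal T_1=k)=(1-\gamma)\gamma^k$ and $\mathbb P(\mathcal T_2\ge k)=\gamma^{k/2}$ for $k\ge0$. Let
$$\hat Q_i=\sum_{k=0}^{\mathcal T_2}\gamma^{k/2}r_i(s_{\mathcal T_1+k},a_{\mathcal T_1+k}),$$
and let $\hat V_i(s)$ be the analogous sum along a fresh rollout from $s$. The estimator $\hat R_i$ is one of
$$\hat Q_i,\qquad \hat Q_i-\hat V_i(s_{\mathcal T_1}),\qquad r_i(s_{\mathcal T_1},a_{\mathcal T_1})+\gamma\hat V_i(s_{\mathcal T_1+1})-\hat V_i(s_{\mathcal T_1}).$$
We call all the samples of one iteration an episode.

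*2) Update.* Agent $i$ observes the joint action at $\mathcal T_1$ and sets $\theta_{i,t+1}=\theta_{i,t}+\Delta_{i,t}$, where $\Delta_{i,t}=\alpha_tg_{i,t}$ and
$$g_{i,t}=\frac{\hat R_i}{1-\gamma}\sum_n\nabla_i\log\pi_n(a_{n,\mathcal T_1}|s_{\mathcal T_1};\vartheta^i_t).\tag{1}$$

*3) Average.* For $j\ne i$,
$$\vartheta^i_{j,t+1}=\omega^i_{jj,t}\,\theta_{j,t+1}+\sum_{l\ne j}\omega^i_{jl,t}\,\vartheta^l_{j,t}.$$

The *$b$-truncated* algorithm uses $\Delta_{i,t}=\alpha_tg_{i,t}\mathbf 1\{\alpha_t\|g_{i,t}\|\le b\}$ instead.

**Assumption 2 (Network).** The weights $\omega^i_{jl,t}$ are deterministic and sum to one over $l$. They are at least $h>0$ when $l$ is $i$ or a current neighbor of $i$, and zero otherwise. Every edge of some strongly connected graph is present at least once in any $T_{\mathcal G}$ consecutive iterations. The initial belief errors have finite mean.

**Assumption 3 (Stepsizes).** $\alpha_t=\alpha t^{-\beta}$, with $\alpha>0$ and $\beta\in(1/2,1)$.

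## IV. Limits of Convergence of Networked Policy Gradient Play

Let $T_\epsilon=\inf\{t:\mathbb E\|\nabla\Phi(\theta_t)\|^2\le\epsilon\}$. We say that play *converges* if $\nabla\Phi(\theta_t)\to0$ and $\max_i\|\vartheta^i_t-\theta_t\|\to0$ almost surely, and $T_\epsilon=O(\epsilon^{-1/(1-\beta)})$. The quantity that governs convergence is
$$\Lambda=\limsup_{r\to\infty}\frac{\psi(r)}{r(\log r)^\beta}.$$

Each counterexample has two agents, four states, and identical rewards bounded by one. The agents own scalar parameters $x$ and $y$. They communicate at every iteration and keep a weight $\lambda\in(0,1)$ on their old belief, so Assumption 2 holds.

Call $W\in C^2(\mathbb R)$ *admissible* if $W'(0)=0$, $W''>0$, $\log W''$ is Lipschitz, and $e^{-W}$ is the density of a random variable $Z$ with $\mathbb EW'(Z)^2<\infty$. The associated *location policies* are
$$\pi_n(a|s_0;x,y)=e^{-W(a-x-2y)},\qquad n=1,2.\tag{2}$$
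In all other states the policies do not depend on the parameters. Every result below holds for each of the three estimators.

**Theorem 1 (Failure).** *Let Assumption 3 hold. For all $\gamma,\lambda\in(0,1)$ there is $c_+=c_+(\gamma,\lambda)$ with the following properties.*

*(a) Let $W$ be admissible, with $\alpha\liminf_{z\to+\infty}W''(z)/(\log z)^\beta>c_+$. There is a game with policies (2), satisfying Assumption 1, in which play from exact initial beliefs has, with positive probability,*
$$\|\vartheta^1_t-\vartheta^2_t\|\to\infty\quad\text{and}\quad\limsup_{t\to\infty}\|\nabla\Phi(\theta_t)\|>0.$$
*If the initial point is not stationary, then $T_\epsilon=\infty$ for all small $\epsilon$.*

*(b) There is a game with two actions per agent, satisfying Assumption 1 and $\alpha\Lambda\le c_+$, with the following property. For every $\varepsilon>0$ there are deterministic initial parameters and beliefs from which, with probability at least $1-\varepsilon$, $\nabla\Phi(\theta_t)$ equals the same nonzero vector for all $t$.*

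**Theorem 2 (Convergence).** *There is $c_->0$, depending only on $N,R,\gamma,\beta,h,T_{\mathcal G}$, such that play converges whenever Assumptions 1–3 hold and $\alpha\Lambda<c_-$.*

Lipschitz scores have $\Lambda=0$. The proofs of Lemmas 4 and 5 in [1] apply on-policy moment bounds to (1), whose samples are off-policy. Theorem 2 also supplies the argument needed at that step.

**Corollary 1.** *Let Assumption 3 hold, and consider the two-agent network above.*

*(a) Take policies (2) with $W''(z)=\log^p(e+z^2)$, where $p\ge0$. If $p<\beta$, play converges in every potential game with bounded rewards, for every $\alpha$. If $p>\beta$, there is a game in which it fails to converge for every $\alpha$. If $p=\beta$, there is a game in which it converges for small $\alpha$ and fails to converge for large $\alpha$.*

*(b) The conclusions of Theorem 1(a) hold for the Gaussian policies $\mathsf N(0,e^{2(x+2y)})$, for every $\alpha$ and $\beta$.*

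The case $p=0$ is a Gaussian with fixed variance. Within this family, the log-density may therefore fall faster than the Gaussian one only by a factor of order $(\log|z|)^\beta$.

**Theorem 3 (No Growth Condition).** *Let Assumptions 1–3 hold.*

*(a) There is $b>0$, depending only on $N,V,\gamma,h,T_{\mathcal G}$, for which $b$-truncated play converges.*

*(b) Untruncated play from exact initial beliefs satisfies $\mathbb P(\nabla\Phi(\theta_t)\not\to0)\le C\alpha^2$, where $C$ depends only on $N,V,R,\gamma,\beta,h,T_{\mathcal G}$.*

*(c) There are absolute constants $V,H$ and a constant $c=c(\gamma,\lambda)>0$ such that, for every $\alpha\le1$, this probability is at least $c\alpha^2$ in some two-agent game with $R=1$.*

The theorems and the corollary are proved in Appendices B–D.

### A. Key Intermediate Results

Assumptions 1–3 hold in this subsection. Given $\mathcal F_t$, let $P_t$ be the law of the episode. Let $P^i_t$ be the law it would have if every agent acted on the view $\vartheta^i_t$. Set $\Gamma=3NR/((1-\gamma)(1-\sqrt\gamma))$. The first three lemmas adapt standard arguments and are proved in Appendix A.

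**Lemma 1 (Regularity).** *The potential is bounded, and its gradient is bounded and $L$-Lipschitz for some $L$. Moreover,*
$$\mathbb E_{P^i_t}g_{i,t}=\nabla_i\Phi(\vartheta^i_t),\qquad\|g_{i,t}\|_{P^i_t}\le\Gamma V.$$

**Lemma 2 (Belief Errors).** *There are $\rho\in(0,1)$ and $c_1>0$, depending only on $N,h,T_{\mathcal G}$, with the following property. Let $D_1=c_1\sum_{i,j}\|\vartheta^i_{j,1}-\theta_{j,1}\|$ and*
$$D_{t+1}=\rho D_t+c_1\sum_j\|\Delta_{j,t}\|.\tag{3}$$
*Then any two of $\theta_t,\vartheta^1_t,\dots,\vartheta^N_t$ are within distance $D_t$, and $\|g_{i,t}\|_t\le\Gamma\psi(D_t)$.*

**Lemma 3 (Change of Measure).** *There is $c_2=c_2(N,V,\gamma)>0$ such that every vector-valued function $f$ of the episode satisfies*
$$\|\mathbb E_{P_t}f-\mathbb E_{P^i_t}f\|\le c_2D_t\big(\|f\|_{P_t}+\|f\|_{P^i_t}\big),\tag{4}$$
$$\|f\|_{P_t}\le\|f\|_{P^i_t}+c_2D_t\sup\|f\|,\tag{5}$$
*whenever the norms on the respective right-hand side are finite.*

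The next lemma requires control of the beliefs only on likely events.

**Lemma 4 (Convergence Criterion).** *Consider truncated or untruncated play. Suppose there are events $G_t\in\mathcal F_t$ such that $\|\Delta_{i,t}\|_t\le C(\alpha_t+D_t)$ on $G_t$ for all $i$, and*
$$\sum_t\big(\mathbb P(G_t^c)+\mathbb E[D_t^2\mathbf 1_{G_t}]\big)<\infty.$$
*Then play converges.*

*Proof.* Almost surely, $G_t$ holds eventually and $\sum_tD_t^2\mathbf 1_{G_t}<\infty$. Hence $D_t\to0$.

Under $P^i_t$, the mean of $\Delta_{i,t}$ is $\alpha_t\nabla_i\Phi(\vartheta^i_t)$, up to an error of at most $\Gamma^2V^2\alpha_t^2/b$ if steps are truncated. Apply (4) with $f=\Delta_{i,t}$, and use $\|\nabla\Phi(\vartheta^i_t)-\nabla\Phi(\theta_t)\|\le LD_t$. For the joint step $\Delta_t$, this gives
$$\|\mathbb E_t\Delta_t-\alpha_t\nabla\Phi(\theta_t)\|+\mathbb E_t\|\Delta_t\|^2\le C(\alpha_t^2+D_t^2)\quad\text{on }G_t.\tag{6}$$
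On $G_t$ we use that $\nabla\Phi$ is bounded and Lipschitz. On $G_t^c$ we use that $\Phi$ and $\nabla\Phi$ are bounded. Together these yield
$$\mathbb E_t\Phi(\theta_{t+1})-\Phi(\theta_t)\ge\alpha_t\|\nabla\Phi(\theta_t)\|^2-C\big(\alpha_t^2+D_t^2\mathbf 1_{G_t}+\mathbf 1_{G_t^c}\big).$$
Summing gives $\sum_t\alpha_t\mathbb E\|\nabla\Phi(\theta_t)\|^2<\infty$. Thus $\min_{k\le t}\mathbb E\|\nabla\Phi(\theta_k)\|^2=O(t^{\beta-1})$, which is the bound on $T_\epsilon$.

We finish with the usual crossing argument [11]. Let $e_t=\Delta_t-\alpha_t\nabla\Phi(\theta_t)$. By (6), $\sum_te_t\mathbf 1_{G_t}$ is the sum of an $L^2$-bounded martingale and an almost surely absolutely convergent series. So, almost surely, both $\sum_te_t$ and $\sum_t\alpha_t\|\nabla\Phi(\theta_t)\|^2$ converge. Fix such an outcome.

Suppose $\|\nabla\Phi(\theta_m)\|\ge2\varepsilon>0$ for infinitely many $m$. Since $\sum_t\alpha_t=\infty$, there is a first $n>m$ with $\|\nabla\Phi(\theta_n)\|<\varepsilon$. Then
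$$\frac\varepsilon L\le\|\theta_n-\theta_m\|\le\frac1\varepsilon\sum_{t=m}^{n-1}\alpha_t\|\nabla\Phi(\theta_t)\|^2+\Big\|\sum_{t=m}^{n-1}e_t\Big\|.$$
The right side tends to zero as $m\to\infty$, a contradiction. ∎

When $\psi$ is superlinear, no positive stepsize makes the bound from Lemma 2 a contraction for all values of $D_t$. We first show that $D_t$ is unlikely to grow at a fixed exponential rate. Below that rate the bound does contract.

**Lemma 5 (Stability of Beliefs).** *Let $\rho_1=(1+\rho)/2$, $\delta=\frac14\log(1/\rho_1)$, and*
$$\eta=\tfrac12\min\{1-\rho,\ (1-\beta)\delta^{1-\beta}\},\qquad c_-=\frac{\eta}{c_1N\Gamma}.$$
*If $\alpha\Lambda<c_-$, untruncated play satisfies the hypotheses of Lemma 4.*

*Proof.* Since $\psi$ is nondecreasing and $\alpha\Lambda<c_-$, we have $c_1N\Gamma\alpha\psi(r)\le C+\eta r\log^\beta(1+r)$ for all $r\ge0$. Put $U_t=\log(1+D_t)$. Lemma 2 gives
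$$c_1\sum_j\|\Delta_{j,t}\|_t\le Ct^{-\beta}+\eta D_t(U_t/t)^\beta.\tag{7}$$
Let $U^*_t=\max_{k\le t}U_k$ and $G_t=\{U^*_t\le\delta t\}$. As $\delta<1/2$, (7) gives the required bound on the steps on $G_t$.

*Step 1: $G_t$ is likely.* Let $m_t=Ct^{-\beta}+\eta(U_t/t)^\beta$. By (3) and (7),
$$\mathbb E_t(1+D_{t+1})\le(1+D_t)e^{m_t}.$$
Hence $\exp(U_t-\sum_{k<t}m_k)$ is a nonnegative supermartingale. By the maximal inequality, $Y=\sup_t(U_t-\sum_{k<t}m_k)$ satisfies $\mathbb P(Y\ge v)\le(1+\mathbb ED_1)e^{-v}$. The definition of $Y$ also gives
$$U^*_t\le Y+\frac{t^{1-\beta}}{1-\beta}\big(C+\eta(U^*_t)^\beta\big).$$
On $G_t^c$ we have $t<U^*_t/\delta$, so the term containing $\eta$ is at most $U^*_t/2$. Therefore $Y\ge\delta t/2-Ct^{1-\beta}$ on $G_t^c$, and $\mathbb P(G_t^c)\le Ce^{-\delta t/4}$.

*Step 2: contraction on $G_t$.* Fix $t$, and let $z_k$ be the $L^2$ norm of $D_k\mathbf 1\{U^*_k\le\delta t\}$. These indicators are $\mathcal F_k$-measurable and nonincreasing in $k$. For $k\ge t/2$ they force $U_k/k\le2\delta<1$. By (3), (7) and Minkowski's inequality,
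$$z_{k+1}\le\rho_1z_k+Ck^{-\beta},\qquad t/2\le k<t.$$
Since $z_{\lceil t/2\rceil}\le e^{\delta t}=\rho_1^{-t/4}$, we obtain $z_t\le\rho_1^{t/4-1}+Ct^{-\beta}$. Thus $\mathbb E[D_t^2\mathbf 1_{G_t}]=O(t^{-2\beta})$, which is summable. ∎

## V. Two-Agent Counterexamples

### A. The Game and Its Disagreement Dynamics

At $s_0$, both agents receive $\sigma(a_1)$, where $\sigma$ is a $\{\pm1\}$-valued function of the action of agent 1. A fair coin then moves the state to $s_+$ or $s_-$, where the common reward is $+1$ or $-1$. The state then becomes absorbing, with reward zero. Hence $\Phi=\mathbb E\sigma(a_1)$ is a potential.

The policies at $s_0$ depend on $\theta=(x,y)$ through $\mu(\theta)=x+ky$, with $k\in\{1,2\}$. Elsewhere they do not depend on $\theta$. Define
$$\xi_t=\mathbf 1\{\mathcal T_1=0\}\frac{\hat R}{1-\gamma},\qquad d_t=\mu(\vartheta^1_t)-\mu(\vartheta^2_t).$$
Let $S_i$ be the $\mu$-derivative of the log-density of the first joint action, evaluated at $\mu(\vartheta^i_t)$. The two steps are $\alpha_t\xi_tS_1$ and $k\alpha_t\xi_tS_2$. The difference between a parameter and the belief about it first changes by the step and is then multiplied by $\lambda$. Therefore
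$$d_{t+1}=\lambda(d_t+\alpha_t\xi_tX_t),\qquad X_t=S_1-k^2S_2,\tag{8}$$
$$\mu(\theta_{t+1})=\mu(\theta_t)+\alpha_t\xi_t(S_1+k^2S_2).\tag{9}$$

For all three estimators, $\xi_t$ lies in a finite set that depends only on $\gamma$. Let $\kappa$ be the smallest nonzero absolute value in this set. Given $\mathcal F_t$ and the first joint action, the law of $\xi_t$ depends on that action only through $\sigma(a_1)$. Under the same conditioning, $\xi_t\ne0$ with probability at least
$$p_0=(1-\gamma)\sqrt\gamma/2.$$
Indeed, when $\mathcal T_1=0$ and $\mathcal T_2\ge1$, reversing the first coin changes $\hat R$.

Choose $q>0$, and then $K\ge\max\{1,2/\kappa\}$, so that
$$(e/\lambda)^q(1-p_0/2)\le1,\qquad(\kappa K-1)^{-q}\le p_0/2.$$
We set $c_+=17K$.

**Lemma 6 (Escape).** *Let $B>0$, $t_0\ge1$, and $A_t\in\mathcal F_{t+1}$. Let $E_t$ be the event that $|d_j|\ge Be^j$ for $t_0\le j\le t$ and that $A_j$ occurs for $t_0\le j<t$. Suppose that*
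$$\mathbb P_t(A_t^c)\le C_1/d_t^2\ \text{ on }E_t,\qquad\alpha_t|X_t|\ge K|d_t|\ \text{ on }E_t\cap A_t.$$
*Then, on $E_{t_0}$,*
$$\mathbb P_{t_0}\Big(\bigcap_{t\ge t_0}E_t\Big)\ge1-\big(Be^{t_0}/|d_{t_0}|\big)^q-C_1/B^2.$$

*Proof.* On $E_t\cap A_t$, (8) gives $|d_{t+1}|=\lambda|d_t|$ if $\xi_t=0$, and $|d_{t+1}|\ge\lambda(\kappa K-1)|d_t|$ otherwise. Let $M_t=(Be^t/|d_t|)^q$. On $E_t$,
$$\mathbb E_t[M_{t+1}\mathbf 1_{A_t}]\le(e/\lambda)^q\big(1-p_0+(\kappa K-1)^{-q}\big)M_t\le M_t.$$
Stop $M$ at the first $t$ for which $E_t$ fails, and replace its value by zero if $A_{t-1}$ failed. The result is a nonnegative supermartingale. It exceeds one if the process stops while $A_{t-1}$ holds, and this has probability at most $M_{t_0}$. Stopping through a failure of some $A_t$ has probability at most $\sum_{t\ge1}C_1B^{-2}e^{-2t}\le C_1/B^2$. ∎

### B. Location Policies

Let $W$ be admissible, write $w=W'$, and use the policies (2), so that $k=2$. The function $we^{-W}$ is integrable, so it tends to zero along sequences going to $\pm\infty$. Integration by parts then gives
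$$\mathbb EW''(Z)=\mathbb Ew(Z)^2.\tag{10}$$
Hence Assumption 1 holds with $V^2=5\,\mathbb Ew(Z)^2$ and $H=10\,\mathbb Ew(Z)^2$. Also $\mathbb EZ^2<\infty$, because the density is log-concave.

Choose $\ell$ with $\mathbb P(|Z|<\ell/2)>1/2$. Let $\sigma$ be $2\ell$-periodic, equal to $1$ on $[0,\ell)$ and to $-1$ on $[\ell,2\ell)$. Then $\Phi=\varphi\circ\mu$ with $\varphi(v)=\mathbb E\sigma(v+Z)$. Since $\varphi(\ell/2)>0>\varphi(3\ell/2)$, there is an interval $J\subset[0,2\ell]$ of positive length on which $|\varphi'|$ is bounded away from zero. This game does not depend on the stepsizes.

**Lemma 7 (Persistent Gradients).** *Let $C_1=8\,\mathbb EZ^2+25\alpha^2\,\mathbb Ew(Z)^2$. Suppose $B\ge2\sqrt{C_1}$ and*
$$\alpha_tW''(z)\ge17K\quad\text{for all }t\ge1\text{ and }z\ge Be^t/4.\tag{11}$$
*Let $A\ge4^{1/q}Be^2/(3\lambda\kappa\alpha)$, and start from exact beliefs. With probability at least*
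$$\tfrac12p_0\,\mathbb P(w(Z)\ge A)\,\mathbb P(Z\ge0)>0,\tag{12}$$
*we have $|d_t|\to\infty$ and $\limsup_t\|\nabla\Phi(\theta_t)\|>0$. Moreover, $\inf_{t\ge3}\mathbb E\|\nabla\Phi(\theta_t)\|^2>0$.*

*Proof.* The first actions are $a_n=\mu(\vartheta^n_t)+Z_n$, where $Z_1,Z_2$ are fresh independent copies of $Z$. Thus
$$S_1=w(Z_1)+w(Z_2-d_t),\qquad S_2=w(Z_1+d_t)+w(Z_2),$$
$$X_t=\big[w(Z_1)-4w(Z_2)\big]+\big[w(Z_2-d_t)-4w(Z_1+d_t)\big].$$

*Step 1: a large disagreement persists.* Let $A_t$ be the event that $|Z_1|,|Z_2|\le|d_t|/2$ and $\alpha|w(Z_1)-4w(Z_2)|\le|d_t|$. Chebyshev's inequality gives $\mathbb P_t(A_t^c)\le C_1/d_t^2$.

On $A_t$, the terms $w(Z_2-d_t)$ and $-4w(Z_1+d_t)$ have the same sign. One of them has absolute value at least $w(|d_t|/2)$. If $|d_t|\ge Be^t$, integrating (11) over $[|d_t|/4,|d_t|/2]$ gives $\alpha_tw(|d_t|/2)\ge17K|d_t|/4$. Hence
$$\alpha_t|X_t|\ge(17K/4-1)|d_t|\ge K|d_t|.$$
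Apply Lemma 6 with $t_0=2$, and put $E=\bigcap_tE_t$. Then $\mathbb P_2(E)\ge1/2$ whenever $|d_2|\ge4^{1/q}Be^2$.

*Step 2: the first step creates the disagreement.* Since $d_1=0$, we have $d_2=-3\lambda\alpha\xi_1(w(Z_1)+w(Z_2))$. This is large enough when $\xi_1\ne0$, $w(Z_1)\ge A$ and $Z_2\ge0$. So $\mathbb P(E)$ is at least the quantity in (12). That quantity is positive because (11) makes $w$ unbounded above.

*Step 3: the gradient does not vanish.* We claim that there is $c>0$ such that
$$\mathbb P_t\big(\mu(\theta_{t+1})\in J+2\ell\mathbb Z\big)\ge c\quad\text{on }E_t,\quad t\ge2.\tag{13}$$
Given $\mathcal F_t$, choose an interval $I\subset[0,3\ell]$ of length $\ell$ on which $\sigma(\mu(\vartheta^1_t)+\cdot)=1$. The density of $(Z_1,Z_2)$ is bounded below on $[0,3\ell]^2$. Conditionally on $(Z_1,Z_2)\in I^2$, the variable $\xi_t$ is independent of $(Z_1,Z_2)$ and is nonzero with probability at least $p_0$. Fix a nonzero value $\xi$.

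If $d_t>0$, fix $Z_2$ and regard (9) as a function of $Z_1=z\in I$. Its derivative is
$$\alpha_t\xi\big(W''(z)+4W''(z+|d_t|)\big).$$
If $d_t<0$, fix $Z_1$ and vary $Z_2=z$. The derivative is then
$$\alpha_t\xi\big(4W''(z)+W''(z+|d_t|)\big).$$
In both cases the derivative has constant sign and absolute value at least $17\kappa K>2$. Since $\log W''$ is Lipschitz, the ratio of its largest to its smallest absolute value on $I$ is at most a constant $C_2$ depending only on $W$ and $\ell$.

The image of $I$ is therefore an interval of length at least $2\ell$. At least a fraction $|J|/(4\ell)$ of this image lies in $J+2\ell\mathbb Z$. The preimage of that part has measure at least $|J|/(4C_2)$. Integrating over the fixed variable and over $\xi$ proves (13).

By (13), $\mathbb E\|\nabla\Phi(\theta_{t+1})\|^2\ge c\,\mathbb P(E)\inf_J|\varphi'|^2$ for $t\ge2$. By Lévy's conditional Borel–Cantelli lemma, the event in (13) occurs infinitely often, almost surely on $E$. ∎

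## VI. Conclusions

Under bounded rewards and on-policy moment bounds, the linear score growth implicit in [1] can be relaxed by a factor of order $(\log r)^\beta/\alpha$ and no further. Beyond this point, belief lag can destroy both almost sure convergence and finite iteration complexity. Truncating the steps prevents this.

The constants $c_-$ and $c_+$ do not match. The continuous-action examples use periodic rewards, and the two-action example uses a symmetric initialization with inaccurate beliefs. The rate $\alpha^2$ is a worst case over policies, and we do not claim that a fixed Gaussian policy attains it.

## Appendix

### A. Proofs of Lemmas 1–3

*Lemma 1.* With respect to a measure that does not depend on $\theta$, a trajectory up to time $k$ has density $p_\theta=\prod_{j=1}^mf_j(\theta)$. Here $m=N(k+1)$ and the $f_j$ are conditional action densities. Assumption 1 gives $\int\|\nabla f_j\|\le V$, and hence $\int|f_j(\theta)-f_j(\theta')|\le V\|\theta-\theta'\|$.

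Expand $\nabla p_\theta$ by the product rule. Replace $\theta$ by $\theta'$ one factor at a time, and integrate from the last variable to the first. This gives
$$\int\|\nabla p_\theta\|\le mV,\qquad\int\|\nabla p_\theta-\nabla p_{\theta'}\|\le(mH+m^2V^2)\|\theta-\theta'\|.$$
In particular, $\theta\mapsto p_\theta$ is differentiable in $L^1$. These bounds are summable against $R\gamma^k$, so each $\nabla u_i$ is bounded and Lipschitz. The same then holds for $\nabla\Phi$. Changing one block at a time shows that $\Phi$ varies by at most $2NR/(1-\gamma)$.

Let $Q_i$ be the action-value function at $\theta$. Differentiating termwise and exchanging sums gives
$$\nabla_iu_i(\theta)=\sum_{k\ge0}\gamma^k\,\mathbb E\Big[Q_i(s_k,a_k)\sum_n\nabla_i\log\pi_n(a_{n,k}|s_k;\theta)\Big].$$
Suppose all agents act on $\theta$. Given $\mathcal T_1$ and the state and action at that time, $\hat R_i$ has mean $Q_i$ minus a function of the state. That function contributes nothing, because $\int\nabla\pi_n\,da=0$. Averaging over $\mathcal T_1$ proves unbiasedness. The second-moment bound follows from $|\hat R_i|\le3R/(1-\sqrt\gamma)$ and Minkowski's inequality. ∎

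*Lemma 2.* We follow [1, Lemma 4]. Fix $j$, and stack the errors $\vartheta^i_{j,t}-\theta_{j,t}$, $i\ne j$, into $v_t$. Then $v_{t+1}=\Omega_t(v_t-\mathbf 1\Delta_{j,t})$, where $\Omega_t=(\omega^i_{jl,t})_{i,l\ne j}$ is substochastic.

In any $m=(N-1)T_{\mathcal G}$ consecutive iterations, agent $j$ reaches every other agent with weight at least $h^m$. A product of $m$ consecutive matrices $\Omega_t$ therefore has row sums at most $1-h^m$. So a product of $k$ consecutive matrices has row sums at most $C_0\rho^k$, for suitable $C_0$ and $\rho\in(0,1)$. Unroll the recursion, sum over $j$, and take $c_1=2C_0$. This gives $\|\vartheta^i_t-\theta_t\|\le D_t/2$.

Finally, the action of agent $n$ in (1) is drawn at $\vartheta^n_t$ and scored at $\vartheta^i_t$. These views are within distance $D_t$, so $\|g_{i,t}\|_t\le\Gamma\psi(D_t)$. ∎

*Lemma 3.* We use the classical relation between Fisher information and Hellinger distance [12]. Since $\nabla\sqrt\pi=\frac12\sqrt\pi\,\nabla\log\pi$, the policies at two views have Hellinger distance at most $VD_t/2$. Their affinity $\int\sqrt{\pi\pi'}$ is thus at least $1-V^2D_t^2/8$.

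Given all horizons, an episode contains a fixed number $m$ of action draws. Integrating backward and applying Bernoulli's inequality shows that the conditional episode laws have affinity at least $1-mV^2D_t^2/8$. Averaging over the horizons gives $d_H(P_t,P^i_t)^2\le\mathbb E[m]V^2D_t^2/4$, where $\mathbb E[m]$ is bounded in terms of $N$ and $\gamma$.

Let $p,p'$ be the densities of the two laws. Inequality (4) is the Cauchy–Schwarz inequality applied to $f(\sqrt p+\sqrt{p'})(\sqrt p-\sqrt{p'})$. Inequality (5) is the triangle inequality applied to $f\sqrt p=f\sqrt{p'}+f(\sqrt p-\sqrt{p'})$. ∎

### B. Proof of Theorem 1

*(a)* By hypothesis, $\alpha W''(z)\ge17K(\log z)^\beta$ for all large $z$. If $B\ge4$ and $z\ge Be^t/4$, then $\log z\ge t$. So (11) holds for large $B$, and Lemma 7 applies.

With probability at least $\gamma$, the first step is zero. From a nonstationary initial point, $\mathbb E\|\nabla\Phi(\theta_t)\|^2$ is therefore also positive for $t=1,2$. Its infimum over all $t$ is positive, so $T_\epsilon=\infty$ for small $\epsilon$.

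*(b)* Use the game of Section V-A with actions $\pm1$, $\sigma(a)=a$ and $k=1$. Let
$$\pi_n(a|s_0;\theta)=\frac{e^{aF(x+y)}}{2\cosh F(x+y)},\qquad F(z)=\frac K\alpha\int_0^z\sqrt{1+v^2}\,\log^\beta(e+v^2)\,dv.$$
Then $\Phi=\tanh F(x+y)$, and the $\mu$-derivative of the log-policy is $F'(\mu)(a-\tanh F(\mu))$.

*Moments.* The score has second moment $2F'^2\operatorname{sech}^2F$. The Hessian of the log-policy has mean norm at most $2(|F''|+F'^2)\operatorname{sech}^2F$. Both are bounded, because $F'$ and $F''$ grow polynomially and $|F(z)|\ge K|z|/\alpha$. Hence Assumption 1 holds.

*Score growth.* Suppose an action is drawn at $\mu$ and scored at $\mu'$, with $|\mu-\mu'|\le\sqrt2r$. The second moment of the score is
$$2F'(\mu')^2\big[\operatorname{sech}^2F(\mu)+(\tanh F(\mu)-\tanh F(\mu'))^2\big].$$
The bracket equals $\mathbb E(a-\tanh F(\mu'))^2\le4$. If $|\mu'|\le3r$, the expression is thus at most $8F'(3r)^2$. Otherwise $\mu$ and $\mu'$ have the same sign and $|\mu|\ge|\mu'|/2$. The bracket is then at most $Ce^{-K|\mu'|/\alpha}$, and the expression is bounded independently of $r$. It follows that $\alpha\Lambda\le3\sqrt8\,2^\beta K\le c_+$.

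*Dynamics.* Write the views as $(x,\hat y)$ and $(\hat x,y)$. Start from $x=y=0$ and $\hat y=-\hat x=d_1/2$. Call a configuration symmetric if $y=-x$ and $\hat y=-\hat x$. In a symmetric configuration, the two views have $\mu$-values $d_t/2$ and $-d_t/2$.

Let $A_t$ be the event that the first actions satisfy $a_1+a_2=0$. On $A_t$, a symmetric configuration gives
$$S_1=-S_2=-2F'(d_t/2)\tanh F(d_t/2).$$
The two steps are opposite, so the next configuration is symmetric as well. Taking $t_0=1$ in Lemma 6, the configuration is therefore symmetric on $E_t$. On this event,
$$\mathbb P_t(A_t^c)\le2e^{-2F(|d_t|/2)}\le2e^{-|d_t|/\alpha}\le4\alpha^2/d_t^2.$$
Choose $B\ge2$ with $\tanh F(B/2)\ge1/2$. On $E_t\cap A_t$,
$$\alpha_t|X_t|\ge2\alpha_tF'(d_t/2)\ge Kt^{-\beta}|d_t|\log^\beta(d_t^2/4)\ge K|d_t|.$$
By Lemma 6, taking $B$ and then $d_1$ large gives $\mathbb P(\bigcap_tE_t)\ge1-\varepsilon$. On this event $x+y=0$ at every iteration, so $\nabla\Phi(\theta_t)=(K/\alpha)(1,1)$ for all $t$. ∎

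### C. Proofs of Theorem 2 and Corollary 1

Theorem 2 follows from Lemmas 4 and 5. If all views equal $\theta_t$ at every iteration, the proof of Lemma 4 applies with $D_t=0$. Assumptions 1 and 3 thus suffice under perfect information, as claimed in Section I-A.

For Corollary 1(a), normalize $W$ so that $W'(0)=0$ and $\int e^{-W}=1$. Then $W$ is admissible and $|w(z)|\le|z|\log^p(e+z^2)$. Since $Z$ has all moments,
$$\psi(r)\le\sqrt5\sup_{|d|\le\sqrt5r}\big(\mathbb Ew(Z+d)^2\big)^{1/2}=O(r\log^pr).$$
So $\Lambda=0$ for $p<\beta$, and $\Lambda<\infty$ for $p=\beta$. The ratio $W''(z)/(\log z)^\beta$ tends to $2^\beta$ for $p=\beta$, and to infinity for $p>\beta$. The claims follow from Theorem 2 and from Theorem 1(a), whose game does not depend on $\alpha$.

For Corollary 1(b), let $a\sim\mathsf N(0,e^{2\mu})$. Then $\log|a|-\mu$ has density $e^{-W}$ with $W(z)=e^{2z}/2-z+\text{const}$. This $W$ is admissible, and $W''(z)=2e^{2z}$. The Gaussian score at any $\mu'$ is
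$$a^2e^{-2\mu'}-1=w(\log|a|-\mu').$$
With the reward $\sigma(\log|a_1|)$, the iterates therefore have the same law as in Theorem 1(a). ∎

### D. Proof of Theorem 3

*(a)* For truncated play, (5) gives $\|\Delta_{i,t}\|_t\le\Gamma V\alpha_t+bc_2D_t$. Take $b=(1-\rho)/(2c_1c_2N)$ and $\rho_1=(1+\rho)/2$. By (3),
$$\|D_{t+1}\|_t\le\rho_1D_t+c_1N\Gamma V\alpha_t.$$
Iterating with Minkowski's inequality yields
$$\big(\mathbb E[D_t^2\mid\mathcal F_1]\big)^{1/2}\le\rho_1^{t-1}D_1+C\alpha_t,\tag{14}$$
where $C$ does not depend on $\alpha$. Lemma 4 now applies with $G_t=\{D_1\le\rho_1^{-t/2}\}$, since $\mathbb P(G_t^c)\le\rho_1^{t/2}\mathbb ED_1$.

*(b)* Consider the truncated run with $D_1=0$. Applying (5) to an indicator function gives
$$\mathbb P_t(\alpha_t\|g_{i,t}\|>b)^{1/2}\le\Gamma V\alpha_t/b+c_2D_t.$$
By (14), the probability that any step is ever skipped is at most $C\sum_t\alpha_t^2\le C\alpha^2$. Drive the untruncated run by the same randomness. The two runs coincide unless a step is skipped, so the claim follows from (a).

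*(c)* We construct policies with uniformly bounded Fisher information whose score exceeds a level $A\ge1$ with probability of order $A^{-2}$. Let
$$f(v)=C_A\Big(\frac1{1+v^2}+\frac A{A^2+v^2}\Big)e^{-\sqrt{1+v^2}/A},\qquad\zeta(v)=\int_0^v\frac{-f'(u)}{uf(u)}\,du.$$
The derivative $\zeta'(v)$ equals $1/(A\sqrt{1+v^2})$ plus a weighted average of $2/(1+v^2)$ and $2/(A^2+v^2)$. Hence $\zeta$ is a smooth, odd, increasing bijection of $\mathbb R$, and
$$\zeta'(v)\le\frac3{\sqrt{1+v^2}},\qquad|\zeta(v)|\le\pi+\frac{\operatorname{arsinh}|v|}A.\tag{15}$$

Define $W$ by $W(\zeta(v))=-\log f(v)$. Then $w(\zeta(v))=v$ and $W''(\zeta(v))=1/\zeta'(v)$. The derivative of $\log W''$ at $\zeta(v)$ is $-\zeta''(v)/\zeta'(v)^2$. It is continuous and tends to $\pm A$ at $\pm\infty$, so $\log W''$ is Lipschitz.

Choose $C_A$ so that $\int e^{-W}=\int f\zeta'=1$. We have $\int f\le2\pi C_A$ and $\zeta'\le3$. On $[-1,1]$ we also have $f\zeta'=-f'/v\ge C_Ae^{-\sqrt2}/2$. Thus $1/(6\pi)\le C_A\le e^{\sqrt2}$. By (10),
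$$\mathbb Ew(Z)^2=\mathbb EW''(Z)=\int f\le2\pi e^{\sqrt2}.$$
So $W$ is admissible, and Assumption 1 holds with absolute constants. By (15), $|Z|\le\pi+|w(Z)|$. For $\alpha\le1$, the constant $C_1$ of Lemma 7 is therefore at most an absolute constant $\bar C$.

Two further estimates are needed. First, (15) gives
$$W''(z)\ge\tfrac16e^{A(z-\pi)}\ge\frac{Az}{12}\qquad\text{for }z\ge2\pi.$$
Second,
$$\mathbb P(w(Z)\ge A)\ge\int_A^{2A}\frac{-f'(v)}v\,dv\ge\frac{f(A)-f(2A)}{2A}\ge\frac{3C_Ae^{-\sqrt2}}{20A^2}.$$

Now set
$$B=\max\{816K,\ 2\sqrt{\bar C}\},\qquad A=\frac1\alpha\max\Big\{1,\ \frac{4^{1/q}Be^2}{3\lambda\kappa}\Big\}.$$
For $z\ge Be^t/4$, the first estimate gives $\alpha_tW''(z)\ge Be^tt^{-\beta}/48\ge17K$, which is (11). Since $Z$ is symmetric, (12) and the second estimate give a failure probability of at least $c(\gamma,\lambda)\alpha^2$. ∎

## References

[1] S. Aydın and C. Eksin, "Almost sure convergence of networked policy gradient over time-varying networks in Markov potential games," arXiv:2410.20075.

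[2] S. Aydın and C. Eksin, "Policy gradient play with networked agents in Markov potential games," in *Proc. L4DC*, 2023.

[3] K. Zhang, A. Koppel, H. Zhu, and T. Başar, "Global convergence of policy gradient methods to (almost) locally optimal policies," *SIAM J. Control Optim.*, 2020.

[4] M. Papini, M. Pirotta, and M. Restelli, "Smoothing policies and safe policy gradients," *Machine Learning*, 2022.

[5] R. Yuan, R. M. Gower, and A. Lazaric, "A general sample complexity analysis of vanilla policy gradient," in *Proc. AISTATS*, 2022.

[6] I. Osband, "Delightful policy gradient under distributed friction," arXiv:2603.20521.

[7] S. Andradóttir, "A stochastic approximation algorithm with varying bounds," *Operations Research*, 1995.

[8] M. Hutzenthaler, A. Jentzen, and P. E. Kloeden, "Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients," *Proc. R. Soc. A*, 2011.

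[9] H. H. Nguyen, Q. D. T. Nguyen, D. A. Nguyen, and S. T. Maguluri, "Almost sure convergence of stochastic approximation: An interplay of noise and step size," arXiv:2602.10580.

[10] W. B. Wu, "Ordinary nonconvex SGD under distance-dependent moments: Finite-horizon stationarity and Nagaev bounds," arXiv:2609.30499.

[11] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM J. Optim.*, 2000.

[12] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
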